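\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,algorithm}

\newcommand{\bE}{\mathds{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\ah}{\wh{\mb{a}}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{On Regular and Fair Combinatorial Multi-Armed Bandit with Bounded Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial multi-armed bandit, a learner pulls a subset of arms in every round and collects rewards with unknown means. Wireless applications add two requirements: each arm must earn a minimum average reward (fairness) and must not wait long between rewards (regularity). In the existing guarantees, the product of the regularity bound and the regret bound is at least of the order of the horizon $T$, and Wu and Li asked whether this tradeoff is optimal. In this paper, we show that no tradeoff is needed. Our algorithm feeds an exactly unbiased estimate of the required pulling rates into a linear program, and uses neither $T$ nor the feasibility margin. In the model of Wu and Li, its zero violation point, regularity, and regret are all $O(1)$ on every instance. Against the stronger benchmark with untightened fairness constraints, its regret is $O(\sqrt T)$ in the worst case and $O(1)$ whenever the Lagrange multipliers are unique. A lower bound shows that this condition is sharp for algorithms with such uniform guarantees. Finally, a second algorithm, whose zero violation point is finite but not uniform over instances, has bounded regret against the stronger benchmark with no non-degeneracy assumption.
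\end{abstract}

\begin{IEEEkeywords}
Combinatorial Multi-Armed Bandit, Fairness, Reward Regularity, Bounded Regret.
\end{IEEEkeywords}

\section{Introduction}

The combinatorial multi-armed bandit (CMAB) describes a learner that repeatedly activates a feasible set of arms and observes a random reward from each of them. It is a standard model of wireless scheduling over unknown channels, where arms are links, feasible sets are interference-free schedules, and rewards are delivered packets.

Total reward is rarely the only concern in such systems. A video user or a sensor needs a minimum throughput, and it also needs its deliveries to be spread evenly over time. Wu and Li \cite{wu2025} formalized these needs as \emph{fairness} and \emph{reward regularity}, and measured the latter by the Time-Since-Last-Reward (TSLR). Their Regular and Fair Learning (RFL) algorithm has parameters $(\alpha,\beta,\epsilon)$. It has zero cumulative fairness violation after $O((1+\alpha^2\log\alpha+\beta)/\epsilon)$ rounds, average TSLR $O(1+\beta/(1+\alpha))$, and regret $O(T(1+\alpha)/\beta+\sqrt{T\log T})$. Thus a constant TSLR bound comes with a linear regret bound, and regret $\widetilde O(\sqrt T)$ comes with a TSLR bound of about $\sqrt T$. The optimality of this tradeoff is left open in \cite{wu2025}. The later algorithm of Steiger and Li \cite{steiger2026} has the same tradeoff.

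In this paper, we remove the tradeoff and also stop the growth of the regret. Fairness already forces every arm to be pulled at a positive rate, so a randomized schedule gets regularity and exploration for free. The difficulty is that the required rate of arm $n$ is proportional to the unknown $1/\mu_n$. Replacing $\mu_n$ by a confidence bound introduces a bias of order $1/\sqrt t$ in round $t$, which adds up to order $\sqrt T$ in either regret or violation. We instead estimate $1/\mu_n$ with no bias, so that estimation errors cancel in both metrics. Our contributions are the following.

$\bullet$ We design a parameter-free algorithm that is fair, both cumulatively and in each single round, after an explicit number of rounds that does not depend on $T$ (cf. Proposition \ref{prop:fair}).

$\bullet$ We bound its expected TSLR by a constant in every round. If the optimal pulling rates are unique, its limiting TSLR is within a factor of two of that of any fair algorithm with sublinear regret (cf. Proposition \ref{prop:age}).

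$\bullet$ We show that its regret, as defined in \cite{wu2025}, is bounded on every instance. Against the untightened benchmark, the regret is always $O(\sqrt T)$, and it is bounded if the Lagrange multipliers are unique (cf. Proposition \ref{prop:regret}).

$\bullet$ We prove a converse at every instance with non-unique multipliers and means in $(0,1)$. There, any algorithm with the same uniform guarantees has regret $\widetilde\Omega(\sqrt T)$ (cf. Proposition \ref{prop:lower}).

$\bullet$ We show that uniformity is the only obstacle. A second algorithm has bounded untightened regret, bounded TSLR, and a finite zero violation point on every instance (cf. Proposition \ref{prop:all}).

\emph{Note on Notation}: Vectors are bold and sets are in script font. Divisions and inequalities between vectors are taken coordinate by coordinate. We write $(x)^+=\max\{x,0\}$, $\mb{e}_n$ for the $n$-th unit vector, and $\ol{\mc{G}}$ for the complement of an event $\mc{G}$. Logarithms are natural, and $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log T$.

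\section{Related Work}
This section reviews the two lines of work closest to ours and credits the tools that we borrow.

\subsection{Multi-Armed Bandit with Fairness Constraints}
Li, Liu, and Ji \cite{li2019} combined virtual queues with Upper Confidence Bound (UCB) weights. Liu et al. \cite{liu2021} obtained $\widetilde O(\sqrt T)$ regret and a constant zero violation point, given the Slater constant. The UCB-LP algorithm \cite{liu2022} samples from the solution of a linear program, as we do, and has constant regret under fairness constraints. Its constraints concern how often an arm is pulled, so its feasible region is known. Ours concern earned rewards, so the region must be learned.

Baudry et al. \cite{baudry2024} studied reward guarantees with one pull per round. They used the free exploration mentioned above to make either regret or violation constant, with the other of order $\widetilde O(\sqrt T)$, and also studied a greedy rule. Ben Yahmed et al. \cite{yahmed2025} added contexts. The main metrics of these two papers take a positive part in every round, before averaging. They are more demanding than those of \cite{wu2025}, so our results neither imply theirs nor contradict their lower bounds. For expected cumulative metrics like ours, and in a more general contextual model, Ben Yahmed \cite{yahmed2026} recently obtained $O(\log T)$ regret and $\widetilde O(\sqrt T)$ violation under non-degeneracy. In the present model, Proposition \ref{prop:all} gives $O(1)$ regret and eventually zero violation without that assumption.

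Our estimator is Haldane's inverse binomial sampling \cite{haldane1945}. Neu and Bart\'ok \cite{neu2016} used a similar device to estimate reciprocal sampling probabilities. The roles of local linearity and degeneracy are familiar from re-solving heuristics with known statistics and hard budgets \cite{jasin2012,bump2020}. Our lower bound has a different cause, since a learner that knows the means has zero regret here. It draws on the theory of estimating nonsmooth functionals \cite{cai2011,hirano2012}.

\subsection{Age of Information}
TSLR is an age of information. For known channels, Kadota et al. \cite{kadota2018} showed that randomized scheduling is within a factor of two of the optimal age under throughput constraints, and we reuse their lower bound argument. Tradeoffs between age and regret for unknown channels appear in \cite{li2021,wu2025,steiger2026}. The most recent of these, \cite{steiger2026}, gives TSLR $O(\eta)$, regret $O(\epsilon T+T/\eta+\sqrt{T\log T})$, and fairness over windows of length $O(\eta/\epsilon)$. We know of no earlier result that bounds all three metrics by constants.

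\section{System Model}
We follow the model of \cite{wu2025}. There are $N$ arms and a known collection $\mc{S}\subseteq\{0,1\}^N$ of activation vectors, each with at most $S_{\max}$ ones. In round $t=0,1,\ldots$, the learner picks $\mb{S}(t)\in\mc{S}$, and then earns and observes $X_n(t)$ for each $n$ with $S_n(t)=1$. The vectors $\mb{X}(t)$ are i.i.d., and $X_n(t)$ is Bernoulli with unknown mean $\mu_n\in(0,1]$. Independence across arms is used only in lower bounds on regret. Let $H_n(t)\triangleq\sum_{\tau<t}S_n(\tau)$ and $Y_n(t)\triangleq\sum_{\tau<t}S_n(\tau)X_n(\tau)$.

Arm $n$ requires a known average reward $\lambda_n>0$, and $\lambda_{\min}\triangleq\min_n\lambda_n$. The \emph{cumulative fairness violation} is
\begin{align*}
\Vio(T)\triangleq\sum_{n=1}^N\big(\lambda_nT-\bE[Y_n(T)]\big)^+ .
\end{align*}
A \emph{zero violation point} is a round from which on $\Vio$ vanishes. The TSLR starts at $Z_n(0)=0$, with $Z_n(t+1)=1$ if $S_n(t)X_n(t)=1$ and $Z_n(t+1)=Z_n(t)+1$ otherwise. \emph{Regularity} is measured by $\frac1T\sum_{t<T}\sum_n\bE[Z_n(t)]$.

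Let $\mc{P}$ be the convex hull of $\mc{S}$, and define
\begin{align*}
\mc{P}(\mb{b})\triangleq\{\mb{x}\in\mc{P}:\mb{x}\geq\mb{b}\},\qquad
\mc{D}\triangleq\{\mb{b}\in\mathbb{R}^N:\mc{P}(\mb{b})\neq\emptyset\},\qquad
\phi(\mb{b})\triangleq\max_{\mb{x}\in\mc{P}(\mb{b})}\bs{\mu}\cdot\mb{x}.
\end{align*}
On $\mc{D}$, the function $\phi$ is nonincreasing and takes values in $[0,S_{\max}]$. By duality, it is the minimum of finitely many affine functions. The pulling rates required for fairness are $\mb{a}\triangleq\bs{\lambda}/\bs{\mu}$, and $\mc{X}^*$ denotes the set of maximizers for $\phi(\mb{a})$. As in \cite{wu2025}, every instance is assumed to satisfy $\mb{a}^\delta\triangleq(\bs{\lambda}+\delta\mb{1})/\bs{\mu}\in\mc{D}$ for some $\delta>0$. In particular, $\lambda_n+\delta\leq\mu_n$, and $\mb{a}$ is interior to $\mc{D}$. We consider two regrets:
\begin{align*}
\Reg_\delta(T)\triangleq T\phi(\mb{a}^\delta)-\bs{\mu}\cdot\bE[\mb{H}(T)],\qquad
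\Reg(T)\triangleq T\phi(\mb{a})-\bs{\mu}\cdot\bE[\mb{H}(T)].
\end{align*}
The first is the regret of \cite{wu2025}. The second compares with the best fair policy, and $\Reg_\delta(T)\leq\Reg(T)$.

For $\mb{b}>\mb{0}$, define the \emph{load} $\rho(\mb{b})\triangleq\min\{r>0:\mb{b}/r\in\mc{D}\}$, which is monotone and positively homogeneous. Since $2-\rho\leq1/\rho$,
\begin{align}\label{eq:load}
(2-\rho(\mb{b}))\,\mb{b}\in\mc{D}.
\end{align}
The \emph{margin} of the instance is $\gamma\triangleq1-\rho(\mb{a})$. From $\lambda_n\leq1-\delta$ we get $\mb{a}^\delta\geq\mb{a}/(1-\delta)$, and hence $\delta\leq\gamma<1$.

Finally, the Lagrange multipliers of the constraints $\mb{x}\geq\mb{a}$ form the nonempty set
\begin{align*}
\mc{N}\triangleq\{\bs{\nu}:\phi(\mb{b})\leq\phi(\mb{a})-\bs{\nu}\cdot(\mb{b}-\mb{a})\text{ for all }\mb{b}\in\mc{D}\}\subseteq\mathbb{R}_+^N .
\end{align*}
We call the instance \emph{smooth} if $\mc{N}=\{\bs{\nu}\}$ is a single point. All affine pieces of $\phi$ that are active at $\mb{a}$ then coincide, so there is $\sigma\in(0,\gamma]$ with
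\begin{align}\label{eq:smooth}
\phi(\mb{b})=\phi(\mb{a})-\bs{\nu}\cdot(\mb{b}-\mb{a})\quad\text{whenever }(1-\sigma)\mb{a}\leq\mb{b}\leq(1+\sigma)\mb{a}.
\end{align}
For fixed $\mc{S}$ and $\bs{\mu}$, smoothness fails only for $\bs{\lambda}$ in finitely many hyperplanes. It allows ties among optimal schedules.

\section{Algorithm Design and Analysis}
In this section, we construct the estimator and the algorithm, and then analyze fairness, regularity, and regret in turn. Let $\mb{x}(t)\in\mc{P}$ be the conditional mean of $\mb{S}(t)$ given the past. Any point of $\mc{P}$ can be realized by randomizing over $\mc{S}$, so it suffices to specify $\mb{x}(t)$. We use the known constants
\begin{align*}
p\triangleq\min\Big\{\frac{\lambda_{\min}}2,\frac1N\Big\},\qquad
\kappa\triangleq\frac{p\lambda_{\min}}2,\qquad
K\triangleq\frac{4\log(3N)}{\kappa},\qquad
L\triangleq\log\frac1\kappa .
\end{align*}
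They satisfy $\kappa\leq1/4$, $N\kappa\leq1/2$, $K\geq17$, and $L\geq1$.

Let $M_n(k)$ be the number of pulls of arm $n$ up to and including its $k$-th unit reward. We estimate $a_n$ by
\begin{align*}
\wh a_n(t)\triangleq\lambda_n\frac{M_n(k(t))}{k(t)},\qquad\text{where }k(t)\triangleq\lfloor\kappa t\rfloor+1 .
\end{align*}
It is essential that $k(t)$ is deterministic. Round $t$ is \emph{ready} if $Y_n(t)\geq k(t)$ for all $n$. In a ready round, the learner knows $\ah(\tau)$ for all $\tau\leq t$. In other rounds, including round $0$, $\ah(t)$ depends on later observations and is used only in the analysis.

Let $\wh\gamma(t)\triangleq1-\rho(\ah(t))$. A ready round with $\wh\gamma(t)\geq-1/2$ is \emph{active}. With $r_t\triangleq16\sqrt{K/t}$ and the sample mean $\ol\mu_n(t)$ of arm $n$, define in each ready round
\begin{align*}
\epsilon(t)\triangleq\begin{cases}\wh\gamma(t)&\text{if }\wh\gamma(t)\leq r_t,\\ r_t^4/\wh\gamma(t)^3&\text{otherwise,}\end{cases}
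\qquad
w_n(t)\triangleq\min\Big\{\ol\mu_n(t)+\sqrt{L/H_n(t)},\,1\Big\}.
\end{align*}
The cushion $\epsilon(t)$ is large at first, to repay the deficit of the initial rounds. It then decays like $t^{-2}$, so its total cost is finite. The weight $w_n(t)$ is a UCB weight without the $\log t$ factor, in the spirit of \cite{audibert2009}.

\begin{algorithm}
\caption{Unbiased Fair Learning (UFL) Algorithm}
If round $t$ is not active, draw an arm uniformly at random and pull a fixed set in $\mc{S}$ that contains it. If round $t$ is active, set $\mb{b}(t)\triangleq(1+\epsilon(t))\,\ah(t)$ and use
\begin{align*}
\mb{x}(t)\in\argmax_{\mb{x}\in\mc{P}(\mb{b}(t))}\mb{w}(t)\cdot\mb{x}.
\end{align*}
\end{algorithm}

Since $\epsilon(t)\leq\min\{\wh\gamma(t),r_t\}$, the program is feasible by \eqref{eq:load}. Each round needs two linear programs over $\mc{P}$, which are tractable whenever linear optimization over $\mc{S}$ is \cite{gls1988}. In active rounds, $\ah(t)\geq\bs{\lambda}$ and $\epsilon(t)\geq-1/2$. Hence
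\begin{align}\label{eq:floor}
x_n(t)\geq p\qquad\text{for all }n\text{ and }t .
\end{align}

The key properties of the estimator follow from \eqref{eq:floor} alone. Let $U_n(t)\triangleq\wh a_n(t)/a_n$ and $\xi(t)\triangleq\max_n|U_n(t)-1|$. Let $\mc{G}_t(v)$ be the event that round $t$ is ready and $\xi(t)\leq v$, and let $\pi_t(v)\triangleq1-\Pr\{\mc{G}_t(v)\}$.

\begin{lemma}\label{lem:est}
Under any algorithm satisfying \eqref{eq:floor}, $\bE[U_n(t)]=1$ and $\bE[U_n(t)^2]\leq2$. Moreover, for $v\in(0,1]$,
\begin{align*}
\pi_t(v)\leq e^{1-tv^2/K}\qquad\text{and}\qquad\sum_{t\geq0}\pi_t(v)\leq\frac{3K}{v^2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:floor}, each arm is almost surely pulled infinitely often. Each pull is decided before its reward is drawn, so the successive observations of arm $n$ are i.i.d. Bernoulli$(\mu_n)$. Thus $M_n(k)$ is a sum of $k$ i.i.d. geometric variables of mean $1/\mu_n$, and $U_n(t)$ has mean $1$ and variance $(1-\mu_n)/k(t)\leq1$.

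For such a sum $M$, \cite[Theorems 2.1 and 3.1]{janson2018} bounds $\Pr\{M\geq u\bE[M]\}$ for $u\geq1$, and $\Pr\{M\leq u\bE[M]\}$ for $0<u\leq1$, by $e^{-k(u-1-\log u)}$. As $u-1-\log u\geq(u-1)^2/4$ on $(0,2]$, we get $\Pr\{\xi(t)>v\}\leq2Ne^{-\kappa tv^2/4}$.

Given the past, arm $n$ is rewarded with probability at least $p\mu_n\geq2\kappa$ in each round. So $Y_n(t)$ stochastically dominates a Binomial$(t,2\kappa)$ variable, and the Chernoff bound gives $\Pr\{Y_n(t)\leq\kappa t\}\leq e^{-\kappa t/4}$. Altogether, $\pi_t(v)\leq\min\{1,(3N)^{1-tv^2/K}\}\leq e^{1-tv^2/K}$. The sum over $t$ is at most $1+eK/v^2\leq3K/v^2$.
\end{IEEEproof}

On $\mc{G}_t(1/2)$, monotonicity and homogeneity of $\rho$ give
\begin{align}\label{eq:margin}
|\wh\gamma(t)-\gamma|\leq\xi(t),
\end{align}
so the round is active. The next lemma controls the effect of errors in the constraints and in the objective.

\begin{lemma}\label{lem:lp}
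(i) If $\mb{b}\in\mc{D}$, $u\geq0$, and $\mb{b}\leq(1+u)\mb{a}$, then $\phi(\mb{a})-\phi(\mb{b})\leq S_{\max}u/\gamma$.

(ii) There is $\Delta\in(0,1]$, depending only on $\mc{S}$ and $\bs{\mu}$, with the following property. If $\|\mb{w}-\bs{\mu}\|_\infty<\Delta$ and $\mb{b}\in\mc{D}$, then every maximizer of $\mb{w}\cdot\mb{x}$ over $\mc{P}(\mb{b})$ also maximizes $\bs{\mu}\cdot\mb{x}$.
\end{lemma}
\begin{IEEEproof}
(i) The case $u\geq\gamma$ is trivial. For $u<\gamma$, note that $(1+\gamma)\mb{a}\in\mc{D}$ by \eqref{eq:load}. Since $\phi$ is nonincreasing, concave, and nonnegative, $\phi(\mb{b})\geq\phi((1+u)\mb{a})\geq(1-u/\gamma)\phi(\mb{a})$.

(ii) Write $\mc{P}(\mb{b})=\{\mb{x}:B\mb{x}\leq\mb{c}(\mb{b})\}$ with a matrix $B$ that does not depend on $\mb{b}$. A feasible point maximizes $\mb{w}\cdot\mb{x}$ exactly when $\mb{w}$ lies in the cone generated by the rows that are tight at that point. The subsets of rows generate finitely many closed cones, including $\{\mb{0}\}$. Let $\Delta$ be the least $l_\infty$ distance from $\bs{\mu}$ to one of these cones that does not contain $\bs{\mu}$. If $\|\mb{w}-\bs{\mu}\|_\infty<\Delta$, each of the cones that contains $\mb{w}$ also contains $\bs{\mu}$.
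\end{IEEEproof}

We begin with fairness.

\begin{proposition}\label{prop:fair}
[Zero Fairness Violations] Let $t_0\triangleq\lceil256K/\gamma^2\rceil\leq\lceil256K/\delta^2\rceil$. Under the UFL algorithm, for all $t\geq t_0$,
\begin{align*}
\Vio(t)=0\qquad\text{and}\qquad\bE[S_n(t)X_n(t)]\geq\lambda_n\quad\text{for all }n .
\end{align*}
\end{proposition}

\emph{Proof:} By unbiasedness, an expected deficit arises only from inactive rounds and negative cushions. The total relative deficit is at most $24K/\gamma$, and the cushion earns more than this before round $t_0$. Afterwards the deficit decays exponentially, while the cushion decays polynomially. The details are in Appendix \ref{app:fair}.

\begin{remark}
Here $t_0=O\big((N+1/\lambda_{\min})\log(3N)/(\lambda_{\min}\delta^2)\big)$. The zero violation point in \cite[Proposition 1]{wu2025} is at least $32N^{3.5}/(\lambda_{\min}^2\mu_{\min}^3\delta^2)$ for all parameters, where $\mu_{\min}\triangleq\min_n\mu_n$. It also grows with $T$ whenever the accompanying regret bound is sublinear. The second conclusion above gives fairness over every window after $t_0$, even of length one.
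\end{remark}

Next, we turn to regularity.

\begin{proposition}\label{prop:age}
[Reward Regularity] Under the UFL algorithm, for every arm $n$,
\begin{align*}
\sup_{t\geq0}\bE[Z_n(t)]\leq\frac1{p\mu_n},\qquad
\limsup_{t\to\infty}\bE[Z_n(t)]\leq\max_{\mb{x}\in\mc{X}^*}\frac1{\mu_nx_n}\leq\frac1{\lambda_n}.
\end{align*}
If $\mc{X}^*=\{\mb{x}^*\}$, then every algorithm with $(\Reg(T))^++\Vio(T)=o(T)$ satisfies
\begin{align*}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\bE[Z_n(t)]\geq\frac12\Big(1+\frac1{\mu_nx_n^*}\Big).
\end{align*}
\end{proposition}

\emph{Proof:} The TSLR has a geometric tail by \eqref{eq:floor}, and $\mb{x}(t)$ approaches $\mc{X}^*$. The lower bound compares with evenly spaced rewards, as in \cite{kadota2018}. The details are in Appendix \ref{app:age}.

\begin{remark}
The two-arm example in \cite[Remark 4]{wu2025} suggests that a small TSLR must cost regret. It charges every pull of the worse arm as regret. However, the fair benchmark also pulls that arm at a positive rate, and those pulls suffice for a bounded TSLR.
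\end{remark}

We now bound the regret.

\begin{proposition}\label{prop:regret}
[Cumulative Regret] Let $\Psi(T)\triangleq\min\{9\sqrt{NS_{\max}LT},\,5S_{\max}LK/\Delta^2\}$. Under the UFL algorithm, the following hold for all $T\geq1$.
\begin{itemize}
\item[(i)] On every instance, $\Reg_\delta(T)\leq\Psi(T)+1100\,S_{\max}K/\delta^2$.
\item[(ii)] On every instance, $\Reg(T)\leq\Psi(T)+57\,S_{\max}\sqrt{KT}/\gamma$.
\item[(iii)] On every smooth instance, $\Reg(T)\leq\Psi(T)+3200\,S_{\max}K/\sigma^2$.
\end{itemize}
\end{proposition}

\emph{Proof:} The term $\Psi(T)$ pays for using $\mb{w}(t)$ in place of $\bs{\mu}$. The other term pays for using $\mb{b}(t)$ in place of the true constraints. In (iii), $\phi$ is locally affine, so the first-order error has mean zero. The details are in Appendix \ref{app:regret}.

\begin{remark}
The bounds (i) and (iii) stay finite as $T\to\infty$. The gap-free branch of (i) also replaces the $\log T$ in the term $\sqrt{NS_{\max}T\log T}$ of \cite{wu2025} by the constant $L$. The worst-case order $\sqrt T$ is optimal, by the usual two-point argument. Take two arms, one pull per round, $\lambda_1=\lambda_2=1/20$, and means $1/2$ and $1/2+u$ in either order, with $u=1/(4\sqrt T)$. By Pinsker's inequality, the two laws of the history are within total variation $1/2$. So the two values of $\Reg(T)$ sum to at least $uT(1/2-1/5)$.
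\end{remark}

It is natural to ask whether smoothness is needed in (iii). The next result shows that it is, for any algorithm with comparable guarantees.

\begin{proposition}\label{prop:lower}
[Necessity of Smoothness] Consider a non-smooth instance with independent arms and $\bs{\mu}\in(0,1)^N$. There is an arm $n$ such that, for every sufficiently small $h_0>0$, there are $c>0$ and $T_0$ with the following property. For any algorithm and any $T\geq T_0$, let $\ol R$ and $\ol V$ be the suprema of $(\Reg(T))^+$ and $\Vio(T)$ over the mean vectors $\bs{\mu}+h\mb{e}_n$ with $|h|\leq h_0$. Then the regret at $\bs{\mu}$ satisfies
\begin{align*}
\big((\Reg(T))^++\ol V+1\big)\big(\ol R+\ol V+\sqrt{T\log T}\big)\geq\frac{cT}{\log T}.
\end{align*}
\end{proposition}

\emph{Proof:} As a function of $h$, the expected reward is well approximated near zero by a polynomial of degree $O(\log T)$. Fairness keeps it below a function with a concave corner at zero. Bernstein's inequality limits how close it can come to this corner. The details are in Appendix \ref{app:lower}.

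\begin{remark}
If $\ol V=O(1)$ and $\ol R=O(\sqrt{T\log T})$, then $\Reg(T)=\Omega(\sqrt T/\log^{3/2}T)$. The UFL algorithm meets both conditions. Among such algorithms, its regret at these instances is therefore optimal in $T$ up to a factor $\log^{3/2}T$.
\end{remark}

Lastly, we obtain bounded regret on non-smooth instances too, by giving up uniformity of the zero violation point. The idea is to commit to one affine formula for an optimal solution, even if that formula violates some estimated constraints. Those violations have mean zero. The formula is chosen by a test with a slowly vanishing tolerance, as in Hodges' superefficient estimator.

Let $\mc{F}$ be a face of $\mc{P}$, and let $\mc{J}$ be a set of arms such that $\mb{x}\mapsto(x_n)_{n\in\mc{J}}$ is a bijection from the affine hull of $\mc{F}$ onto $\mathbb{R}^{\mc{J}}$. The associated \emph{chart} is the affine map $A$ that sends $\mb{b}\in\mathbb{R}^N$ to the point of this hull that agrees with $\mb{b}$ on $\mc{J}$. There are finitely many charts, they depend only on $\mc{S}$, and we fix an order on them. Let $\theta_t\triangleq\min\{1/2,\log(t+2)/\sqrt t\}$.

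\begin{algorithm}
\caption{UFL with Charts (UFL-C)}
In a round that is not active, act as UFL does. In an active round $t$, let $\mb{x}^\circ(t)$ be the vector that UFL would compute from the current history, and find the first chart $A$ such that
\begin{itemize}
\item[(a)] $A(\mb{b})\in\mc{P}$ whenever $\|\mb{b}-\ah(t)\|_\infty\leq\theta_t$;
\item[(b)] $A(\ah(t))\geq(1-\theta_t)\,\ah(t)$;
\item[(c)] $\mb{w}(t)\cdot A(\ah(t))\geq\mb{w}(t)\cdot\mb{x}^\circ(t)-\theta_t$.
\end{itemize}
If there is none, use $\mb{x}(t)=\mb{x}^\circ(t)$. Otherwise, set
\begin{align*}
\mb{y}(t)\triangleq A(\ah(t)),\qquad\mb{Q}^A(t)\triangleq\sum_{\tau<t}\big(A(\ah(\tau))-\mb{x}(\tau)\big),
\end{align*}
and pick $\mb{z}(t)\in\mc{P}((1+\wh\gamma(t))\ah(t))$. If some arm has both $y_n(t)\leq(1+\theta_t)\wh a_n(t)$ and $Q_n^A(t)>-1$, use $\mb{x}(t)=(1-\theta_t)\mb{y}(t)+\theta_t\mb{z}(t)$. If no arm does, use $\mb{x}(t)=\mb{y}(t)$.
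\end{algorithm}

\begin{proposition}\label{prop:all}
[Bounded Regret on Every Instance] Under the UFL-C algorithm, on every instance,
\begin{align*}
\sup_{T\geq1}\Reg(T)<\infty,\qquad\Vio(T)=0\text{ for all sufficiently large }T,
\end{align*}
and the upper bounds of Proposition \ref{prop:age} hold. Moreover, $\Reg(T)$ and $\Vio(T)$ are at most $C\sqrt T\log(T+2)$ for all $T$, where $C$ depends only on $N$, $\lambda_{\min}$, and $\delta$.
\end{proposition}

\emph{Proof:} After a random time with finite moments, the algorithm always selects the same chart, which maps $\mb{a}$ into $\mc{X}^*$. By unbiasedness, regret and violation are then determined by the expected debt $\mb{Q}^A$. This debt is repaid in finite time and then stays constant. The details are in Appendix \ref{app:all}.

Table \ref{tab} compares the dependence on $T$ for a fixed instance.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
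\begin{tabular}{|l|c|c|c|c|}
\hline
Algorithm & Zero Violation Point & Regularity & $\Reg_\delta(T)$ & $\Reg(T)$\\ \hline
RFL \cite{wu2025}, $\alpha=T^{1/6}$, $\beta=0$ & $O(\sqrt T\log T)$ & $O(1)$ & $O(T)$ & --\\ \hline
RFL \cite{wu2025}, $\alpha=0$, $\beta=\sqrt T$ & $O(T^{2/3})$ & $O(\sqrt T)$ & $O(\sqrt{T\log T})$ & --\\ \hline
RFL \cite{wu2025}, $\alpha=T^{1/6}$, $\beta=\sqrt T$ & $O(T^{2/3})$ & $O(T^{1/3})$ & $O(T^{2/3})$ & --\\ \hline
UFL & $O(1)$ & $O(1)$ & $O(1)$ & $O(1)$ if smooth, else $O(\sqrt T)$\\ \hline
UFL-C & $O(1)$, not uniform & $O(1)$ & $O(1)$ & $O(1)$\\ \hline
\end{tabular}
\caption{Comparison of guarantees}
\label{tab}
\end{table}

\section{Motivating Applications}
Two scheduling problems illustrate the two cases of our analysis.

\subsection{Timely Information Delivery over One Channel}
Suppose that one source transmits in each round. Then $\rho(\mb{b})=\sum_nb_n$. With $\mu_{\max}\triangleq\max_n\mu_n$, we have $\phi(\mb{b})=\mu_{\max}-\sum_n(\mu_{\max}-\mu_n)b_n$ for nonnegative $\mb{b}\in\mc{D}$. So every instance is smooth with $\sigma=\gamma$, and UFL alone bounds all three metrics. It gives source $n$ probability $b_n(t)$ and gives the rest to a source of largest weight, in $O(N)$ time per round.

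\subsection{Delivery under Interference}
Suppose that links $1$ and $2$ can transmit together, while link $3$ conflicts with both. Let $\bs{\mu}=(0.3,0.3,0.9)$ and $\bs{\lambda}=(0.1,0.1,0.1)$. Near $\mb{a}$, we have $\phi(\mb{b})=0.9-0.3\max\{b_1,b_2\}$, so the instance is not smooth. Thus symmetric links already lead to the situation of Propositions \ref{prop:lower} and \ref{prop:all}.

\section{Conclusion and Future Work}
We showed that the tradeoff between regularity and regret in \cite{wu2025} is not inherent, since the zero violation point, the TSLR, and the regret can all be bounded together. For the untightened benchmark, uniqueness of the Lagrange multipliers decides whether bounded regret is compatible with uniform guarantees.

Several questions remain. Our constants grow polynomially in $1/\lambda_{\min}$ and are not optimized, and we have not tested the algorithms numerically. UFL-C may enumerate exponentially many charts, so an efficient version would be useful. It is also open whether the factor two in Proposition \ref{prop:age} and the logarithmic gap left by Proposition \ref{prop:lower} can be closed.

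\appendices

\section{Proof of Proposition \ref{prop:fair}}\label{app:fair}
Fix an arm $n$, and let $f_t\triangleq\bE[x_n(t)/a_n]-1$, so that $\bE[S_n(t)X_n(t)]-\lambda_n=\lambda_nf_t$. We drop the round index where it is clear. On $\mc{G}\triangleq\mc{G}_t(1/2)$, the round is active and $x_n/a_n\geq(1+\epsilon)U_n$. Therefore
\begin{align*}
f_t\stackrel{(a)}{\geq}\bE[\epsilon U_n\id_{\mc{G}}]-\bE[U_n\id_{\ol{\mc{G}}}]
\stackrel{(b)}{\geq}\underbrace{\tfrac12\bE[(\epsilon)^+\id_{\mc{G}}]}_{\triangleq g_t}
-\underbrace{\Big(\tfrac32\int_\gamma^1\pi_t(v)\,dv+\sqrt{2\pi_t(1/2)}\Big)}_{\triangleq d_t}.
\end{align*}
Step $(a)$ uses $\bE[U_n]=1$. Step $(b)$ uses the Cauchy--Schwarz inequality and two facts valid on $\mc{G}$: $U_n\in[1/2,3/2]$, and $(-\epsilon)^+=(-\wh\gamma)^+\leq(\xi-\gamma)^+$ by \eqref{eq:margin}. By Lemma \ref{lem:est},
\begin{align}\label{eq:deficit}
\sum_{t\geq0}d_t\leq\frac{9K}{2\gamma}+\sqrt2+\sqrt{2e}\sum_{t\geq1}e^{-t/(8K)}\leq\frac{9K}{2\gamma}+19K\leq\frac{24K}\gamma .
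\end{align}

Put $s\triangleq t\gamma^2/K$, so that $r_t^2=256\gamma^2/s$. On $\mc{G}_t(\gamma/2)\subseteq\mc{G}$, we have $\wh\gamma\in[\gamma/2,3\gamma/2]$, and hence
\begin{align*}
\epsilon=\min\{\wh\gamma,\,r_t^4/\wh\gamma^3\}\geq\tfrac8{27}\gamma\min\{1,(256/s)^2\}.
\end{align*}
For $s\geq11$, this event has probability at least $1-e^{1-s/4}\geq4/5$. Thus
\begin{align}\label{eq:gain}
g_t\geq\frac\gamma9\min\{1,(256/s)^2\}\qquad\text{for }s\geq11 .
\end{align}
At least $244K/\gamma^2$ rounds $t<t_0$ have $11\leq s<256$, so $\sum_{t<t_0}g_t\geq27K/\gamma$. Together with \eqref{eq:deficit} and $g_t\geq0$, this gives $\sum_{\tau<t}f_\tau\geq0$ for all $t\geq t_0$. As $n$ is arbitrary, $\Vio(t)=0$.

For $t\geq t_0$, we have $s\geq256$. Using $\int_\gamma^\infty e^{-tv^2/K}dv\leq\gamma e^{-s}/(2s)$ and $e^{-z}\leq\min\{1/z,2/z^2\}$, we get
\begin{align*}
d_t\leq\frac{3e\gamma}{4s}e^{-s}+\sqrt{2e}\,e^{-s/(8\gamma^2)}\leq\frac{3\gamma+299\gamma^4}{s^2}\leq\frac{302\gamma}{s^2}.
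\end{align*}
By \eqref{eq:gain}, $g_t\geq7000\gamma/s^2$. Hence $f_t\geq0$.

\section{Proof of Proposition \ref{prop:age}}\label{app:age}
We first record two concentration bounds that hold for any algorithm satisfying \eqref{eq:floor}. Let $\ol\mu_{n,h}$ be the mean of the first $h$ observations of arm $n$. For $u>0$ and either sign, $\exp(\pm4uh(\ol\mu_{n,h}-\mu_n)-2hu^2)$ is a supermartingale in $h$, by Hoeffding's lemma. Ville's maximal inequality gives
\begin{align}\label{eq:ville}
\Pr\{\exists h\geq k:\ \pm(\ol\mu_{n,h}-\mu_n)\geq u\}\leq e^{-2ku^2}.
\end{align}
In a ready round, $H_n(t)\geq k(t)>\kappa t$. If also $t\geq LK/u^2$, then $\sqrt{L/H_n(t)}\leq u/2$. Hence
\begin{align}\label{eq:w}
\Pr\{t\text{ is ready and }\|\mb{w}(t)-\bs{\mu}\|_\infty\geq u\}\leq2Ne^{-\kappa tu^2/2}\leq e^{1-tu^2/K}\qquad\text{for }t\geq LK/u^2 .
\end{align}

\emph{Upper bounds.} The event $Z_n(t)>j$ requires that $t>j$ and that arm $n$ earns nothing in rounds $t-j,\ldots,t-1$. By \eqref{eq:floor}, its probability is at most $(1-p\mu_n)^j$. Summing over $j\geq0$ gives the first bound.

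By Lemma \ref{lem:est}, \eqref{eq:w}, and the Borel--Cantelli lemma, almost surely all late rounds are active, $\mb{b}(t)\to\mb{a}$, and $\mb{w}(t)\to\bs{\mu}$. By Lemma \ref{lem:lp}(ii), eventually $\bs{\mu}\cdot\mb{x}(t)=\phi(\mb{b}(t))$, which tends to $\phi(\mb{a})$. As $\mb{x}(t)\geq\mb{b}(t)$, all limit points of $\mb{x}(t)$ lie in $\mc{X}^*$. For $0<q<\min_{\mb{x}\in\mc{X}^*}\mu_nx_n$ and fixed $j$,
\begin{align*}
\Pr\{Z_n(t)>j\}\leq(1-q)^j+\sum_{\tau=t-j}^{t-1}\Pr\{\mu_nx_n(\tau)<q\},
\end{align*}
and the last sum tends to zero. Since $(1-p\mu_n)^j$ is a summable majorant of the left side, $\limsup_t\bE[Z_n(t)]\leq1/q$. Letting $q$ increase to the minimum gives the second bound.

\emph{Lower bound.} The assumptions place every limit point of $\bE[\mb{H}(T)]/T\in\mc{P}$ in $\mc{X}^*$. So $\bE[Y_n(T)]/T\to\mu_nx_n^*$. The sequence $Z_n(1),\ldots,Z_n(T)$ consists of at most $Y_n(T)+1$ runs of the form $1,2,\ldots,l$, whose lengths sum to $T$. The Cauchy--Schwarz and Jensen inequalities give
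\begin{align*}
\sum_{t=1}^T\bE[Z_n(t)]\geq\frac12\Big(T+\frac{T^2}{\bE[Y_n(T)]+1}\Big).
\end{align*}
Dividing by $T+1$ and letting $T\to\infty$ completes the proof.

\section{Proof of Proposition \ref{prop:regret}}\label{app:regret}
Let $\ell(t)\triangleq(\phi(\mb{b}(t))-\bs{\mu}\cdot\mb{x}(t))^+$ in active rounds, and $\ell(t)\triangleq0$ otherwise. The following lemma is proved in Appendix \ref{app:learn}.

\begin{lemma}\label{lem:learn}
Under the UFL algorithm, $\sum_{t<T}\bE[\ell(t)]\leq\Psi(T)$.
\end{lemma}

For $\mb{c}\in\{\mb{a},\mb{a}^\delta\}$ and $v\in(0,1/2]$, splitting each round according to $\mc{G}_t(v)$ gives
\begin{align}\label{eq:split}
T\phi(\mb{c})-\bs{\mu}\cdot\bE[\mb{H}(T)]\leq\sum_{t<T}\bE[\ell(t)]+S_{\max}\sum_{t<T}\pi_t(v)
+\sum_{t<T}\underbrace{\bE\big[(\phi(\mb{c})-\phi(\mb{b}(t)))\id_{\mc{G}_t(v)}\big]}_{\triangleq I_t}.
\end{align}
We always have $I_t\leq S_{\max}$.

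\emph{Part (i).} Take $\mb{c}=\mb{a}^\delta$ and $v=\delta/4$. The second term of \eqref{eq:split} is at most $48S_{\max}K/\delta^2$. For $t\geq1024K/\delta^2$, we have $r_t\leq\delta/2$. On $\mc{G}_t(v)$, this gives
\begin{align*}
\mb{b}(t)\leq(1+\delta/2)(1+\delta/4)\mb{a}\leq(1+\delta)\mb{a}\leq\mb{a}^\delta,
\end{align*}
so $I_t\leq0$. There are at most $1025K/\delta^2$ earlier rounds, and (i) follows.

\emph{Part (ii).} Take $\mb{c}=\mb{a}$ and $v=1/2$. Then $\sum_{t<T}\pi_t(v)\leq\min\{T,12K\}\leq4\sqrt{KT}$, and $I_0=0$. For $t\geq1$,
\begin{align}\label{eq:xi}
\bE\big[\xi(t)\id_{\mc{G}_t(1/2)}\big]\leq\int_0^\infty e^{1-tu^2/K}du\leq2.5\sqrt{K/t}.
\end{align}
On $\mc{G}_t(1/2)$, we have $\mb{b}(t)\leq(1+\xi(t)+\frac32r_t)\mb{a}$. By Lemma \ref{lem:lp}(i), $I_t\leq26.5S_{\max}\sqrt{K/t}/\gamma$. These terms sum to at most $53S_{\max}\sqrt{KT}/\gamma$, and (ii) follows.

\emph{Part (iii).} Take $\mb{c}=\mb{a}$, $v=\sigma/4$, and $t_1\triangleq\lceil1024K/\sigma^2\rceil$. The second term of \eqref{eq:split} and the terms $I_t$ with $t<t_1$ contribute at most $1073S_{\max}K/\sigma^2$. For $t\geq t_1$, on $\mc{G}\triangleq\mc{G}_t(v)$ we have $\wh\gamma\geq\gamma/2$, and so $0\leq\epsilon\leq\min\{\sigma/2,8r_t^4/\gamma^3\}$. Hence \eqref{eq:smooth} applies to $\mb{b}(t)$, and
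\begin{align*}
I_t&=\sum_n\nu_na_n\,\bE\big[(U_n-1+\epsilon U_n)\id_{\mc{G}}\big]
\stackrel{(a)}{\leq}\sum_n\nu_na_n\Big(\bE\big[(1-U_n)\id_{\ol{\mc{G}}}\big]+\frac{16r_t^4}{\gamma^3}\Big)\\
&\stackrel{(b)}{\leq}\frac{S_{\max}}\gamma\Big(v\pi_t(v)+\int_v^1\pi_t(u)\,du+\frac{16r_t^4}{\gamma^3}\Big).
\end{align*}
Step $(a)$ uses $\bE[U_n]=1$, and $U_n\leq2$ on $\mc{G}$. Step $(b)$ uses $1-U_n\leq v+(1-U_n-v)^+$ and $U_n\geq0$. It also uses $\bs{\nu}\cdot\mb{a}\leq S_{\max}/\gamma$, which is Lemma \ref{lem:lp}(i) at $\mb{b}=(1+\sigma)\mb{a}$.

By Lemma \ref{lem:est}, the first two terms in the last bracket sum over $t$ to at most $6K/v=24K/\sigma$. Also, $\sum_{t\geq t_1}r_t^4\leq2\cdot256^2K^2/t_1\leq128K\sigma^2$. Since $\sigma\leq\gamma$, we get $\sum_{t_1\leq t<T}I_t\leq2072S_{\max}K/\sigma^2$, and (iii) follows.

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
Choose $\bs{\nu},\bs{\nu}'\in\mc{N}$ and an arm $n$ with $\nu_n<\nu_n'$, and let $\chi\triangleq(\nu_n'-\nu_n)\lambda_n/\mu_n^2>0$. Write $\bs{\mu}^h\triangleq\bs{\mu}+h\mb{e}_n$, and let $\bE_h$ be the expectation under $\bs{\mu}^h$. Take $h_0$ so small that $\bs{\mu}^h\in(0,1)^N$ and $\bs{\lambda}/\bs{\mu}^h\leq(1+\gamma/2)\mb{a}$ for $|h|\leq h_0$. Below, $C$ denotes positive constants that depend only on the instance and $h_0$. Define
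\begin{align*}
F(h)\triangleq\bs{\mu}\cdot\bE_h[\mb{H}(T)]-T\phi(\mb{a}),
\end{align*}
where $\bs{\mu}$, $\phi$, and $\mb{a}$ refer to the unperturbed instance. Then $F(0)=-\Reg(T)$.

\emph{Step 1: fairness creates a corner.} The point $\mb{x}\triangleq\bE_h[\mb{H}(T)]/T$ lies in $\mc{P}$, so $\bs{\mu}\cdot\mb{x}\leq\phi(\mb{x})\leq\phi(\mb{a})-\bs{\nu}\cdot(\mb{x}-\mb{a})$. By the definition of $\ol V$, we have $x_m\geq\lambda_m/\mu_m^h-C\ol V/T$ for all $m$. By convexity, $\lambda_n/\mu_n^h\geq a_n-\lambda_nh/\mu_n^2$. As $\bs{\nu}\geq\mb{0}$,
\begin{align}\label{eq:upper}
F(h)\leq T\nu_n\lambda_nh/\mu_n^2+C\ol V\qquad\text{for }|h|\leq h_0 .
\end{align}
The same holds with $\bs{\nu}'$. Using $\bs{\nu}$ at $h$ and $\bs{\nu}'$ at $-h$ gives
\begin{align}\label{eq:corner}
F(h)+F(-h)-2F(0)\leq-\chi Th+C\ol V+2\Reg(T)\qquad\text{for }0\leq h\leq h_0 .
\end{align}

\emph{Step 2: size on the real line.} The best fair reward rate under $\bs{\mu}^h$ is at least $\phi(\bs{\lambda}/\bs{\mu}^h)-|h|$, which is at least $\phi(\mb{a})-C|h|$ by Lemma \ref{lem:lp}(i). Also, $\bs{\mu}\cdot\mb{H}(T)\geq\bs{\mu}^h\cdot\mb{H}(T)-T|h|$. Hence $F(h)\geq-\ol R-CT|h|$. Put $h_T\triangleq\sqrt{(\log T)/T}$ and $W\triangleq\ol R+\ol V+\sqrt{T\log T}$, and take $T$ so large that $2h_T\leq h_0$. With \eqref{eq:upper}, we obtain
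\begin{align}\label{eq:size}
|F(h)|\leq CW\qquad\text{for }|h|\leq h_T .
\end{align}

\emph{Step 3: curvature.} Conditioning on the values $(X_n(t))_{t<T}$ gives
\begin{align*}
F(h)=\sum_{\mb{y}\in\{0,1\}^T}c_{\mb{y}}\,(\mu_n+h)^{\|\mb{y}\|_1}(1-\mu_n-h)^{T-\|\mb{y}\|_1},
\end{align*}
where the $c_{\mb{y}}$ do not depend on $h$ and $|c_{\mb{y}}|\leq S_{\max}T$. So $F$ is a polynomial. For complex $z=u+iv$ with $|z|\leq h_0$, put $m\triangleq\mu_n+u$. Then
\begin{align*}
|F(z)|\leq S_{\max}T\Big(\sqrt{m^2+v^2}+\sqrt{(1-m)^2+v^2}\Big)^T\leq S_{\max}T\exp\Big(\frac{Tv^2}{2m(1-m)}\Big).
\end{align*}
Thus $|F(z)|\leq T^{C_0}$ for $|z|\leq2h_T$, with a constant $C_0$. Let $P$ be the Taylor polynomial of $F$ at zero of degree $d\triangleq\lceil C_0\log_2T\rceil$. By Cauchy's estimates, $|F-P|\leq T^{C_0}2^{-d}\leq1$ on $[-h_T,h_T]$. By \eqref{eq:size}, $|P|\leq CW$ on this interval.

Bernstein's inequality \cite{borwein1995} states that a real polynomial of degree at most $d$, bounded in absolute value by $M$ on $[-r,r]$, has derivative at most $dM/\sqrt{r^2-x^2}$ in absolute value at $x\in(-r,r)$. Apply it to $P$ with $r=h_T$, and then to $P'$ with $r=3h_T/4$. This gives $|P''|\leq Cd^2W/h_T^2\leq C_1WT\log T$ on $[-h_T/2,h_T/2]$, with a constant $C_1$. Therefore
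\begin{align}\label{eq:curv}
F(h)+F(-h)-2F(0)\geq-C_1h^2WT\log T-4\qquad\text{for }0\leq h\leq h_T/2 .
\end{align}

Finally, take $h=\chi/(2C_1W\log T)$. Since $W\geq\sqrt{T\log T}$, we have $h\leq h_T/2$ for all $T\geq T_0$, where $T_0$ does not depend on the algorithm. Comparing \eqref{eq:corner} with \eqref{eq:curv} yields
\begin{align*}
\frac{\chi^2T}{4C_1W\log T}\leq2\Reg(T)+C\ol V+4,
\end{align*}
which proves the claim.

\section{Proof of Proposition \ref{prop:all}}\label{app:all}
In an active round, each of $\mb{x}^\circ(t)$, $\mb{y}(t)$, and $\mb{z}(t)$ lies in $\mc{P}$ and is at least $\ah(t)/2\geq\bs{\lambda}/2$. So UFL-C satisfies \eqref{eq:floor}. Hence Lemma \ref{lem:est}, \eqref{eq:ville}, \eqref{eq:w}, and the first bound of Proposition \ref{prop:age} apply. In Steps 1--4, constants may depend on the instance.

\emph{Step 1: a valid chart exists.} Call a chart $A$ \emph{valid} if it maps a neighborhood of $\mb{a}$ into $\mc{P}$ and $A(\mb{a})\in\mc{X}^*$. Let $\mb{x}\in\mc{X}^*$ be a vertex of $\mc{P}(\mb{a})$, and let $\mc{F}$ be the face of $\mc{P}$ that has $\mb{x}$ in its relative interior. No nonzero direction parallel to $\mc{F}$ vanishes on $\{n:x_n=a_n\}$, since otherwise $\mb{x}$ could move both ways along it inside $\mc{P}(\mb{a})$. So some subset $\mc{J}$ of these coordinates parametrizes the affine hull of $\mc{F}$. The chart of $(\mc{F},\mc{J})$ maps $\mb{a}$ to $\mb{x}$, and by continuity it maps nearby points into $\mc{F}$. It is therefore valid.

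Let $A^*$ be the first valid chart, $\mb{x}^*\triangleq A^*(\mb{a})$, and $\mc{J}^*\triangleq\{n:x_n^*=a_n\}$.

\emph{Step 2: the chart is identified.} Let $u_t\triangleq(\log t)^{3/4}/\sqrt t$ and $\mc{E}_t\triangleq\mc{G}_t(u_t)\cap\{\|\mb{w}(t)-\bs{\mu}\|_\infty\leq u_t\}$. By Lemma \ref{lem:est} and \eqref{eq:w}, for large $t$,
\begin{align}\label{eq:super}
\Pr\{\ol{\mc{E}}_t\}\leq2\exp\big(1-(\log t)^{3/2}/K\big).
\end{align}
For large $t$, on $\mc{E}_t$ the round is active, and both $\ah(t)$ and $\mb{b}(t)$ equal $\mb{a}+O(u_t)$. Since $\phi$ is Lipschitz, $\mb{w}(t)\cdot\mb{x}^\circ(t)=\phi(\mb{a})+O(u_t)$. As $u_t=o(\theta_t)$ and $\theta_t\to0$, every valid chart passes tests (a)--(c) for large $t$.

Conversely, for large $t$ the ball in test (a) contains a neighborhood of $\mb{a}$. An invalid chart that passes (a) must then have $A(\mb{a})_n<a_n$ for some $n$, or $\bs{\mu}\cdot A(\mb{a})<\phi(\mb{a})$. These gaps are fixed, so it fails (b) or (c) for large $t$.

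There are finitely many charts. Hence there is a deterministic $t_2\geq1$ such that, for $t\geq t_2$ and on $\mc{E}_t$:
\begin{itemize}
\item the selected chart is $A^*$, so that $\mb{y}(t)=\mb{x}^*+O(u_t)$;
\item $y_n(t)\leq(1+\theta_t)\wh a_n(t)$ if and only if $n\in\mc{J}^*$;
\item $z_n(t)-y_n(t)\geq\gamma a_n/2$ for all $n\in\mc{J}^*$, because $z_n(t)\geq(1+\gamma)a_n-O(u_t)$.
\end{itemize}
Let $\Lambda$ be the least $t\geq t_2$ such that $\mc{E}_\tau$ holds for all $\tau\geq t$. The bound \eqref{eq:super} decays faster than any power of $t$, so all moments of $\Lambda$ are finite.

\emph{Step 3: the debt is repaid.} Define $\mb{Q}(t)\triangleq\mb{Q}^{A^*}(t)$ for all $t$, whether or not it is observable in round $t$. Round $\Lambda$ is ready, so $\wh a_n(\tau)\leq M_n(k(\Lambda))\leq\Lambda$ for all $\tau\leq\Lambda$. Hence $\|\mb{Q}(t)\|_\infty\leq C\Lambda^2$ for $t\leq\Lambda$.

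Now let $t\geq\Lambda$. If $Q_n(t)\leq-1$ for all $n\in\mc{J}^*$, then $\mb{x}(t)=A^*(\ah(t))$, and $\mb{Q}$ never changes again. Otherwise, $\mb{Q}(t+1)-\mb{Q}(t)=\theta_t(\mb{y}(t)-\mb{z}(t))$. In that case every coordinate moves by at most one, and every coordinate in $\mc{J}^*$ decreases by at least $\theta_t\gamma a_n/2\geq\gamma a_n/(4\sqrt t)$. Summing these decrements shows that $\mb{Q}$ stops changing by round $C\Lambda^4$. Thus $\sup_t\|\mb{Q}(t)\|_\infty\leq C\Lambda^4$, which is integrable. The final value satisfies $Q_n(\infty)\leq-1$ for all $n\in\mc{J}^*$.

\emph{Step 4: the three metrics.} Since $A^*$ is a fixed affine map and $\bE[\ah(\tau)]=\mb{a}$, we have $\bE[A^*(\ah(\tau))]=\mb{x}^*$ for every $\tau$. Therefore
\begin{align*}
\bE[\mb{H}(T)]=T\mb{x}^*-\bE[\mb{Q}(T)].
\end{align*}
It follows that $\Reg(T)=\bs{\mu}\cdot\bE[\mb{Q}(T)]$ is bounded. For $n\in\mc{J}^*$, dominated convergence gives $\bE[H_n(T)]-a_nT\to-\bE[Q_n(\infty)]\geq1$. For $n\notin\mc{J}^*$, the same difference tends to infinity. As $\bE[Y_n(T)]=\mu_n\bE[H_n(T)]$, we get $\Vio(T)=0$ for large $T$. Also, $\mb{x}(t)\to\mb{x}^*$ almost surely, so the limiting TSLR bound follows as in Appendix \ref{app:age}.

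\emph{Step 5: uniform bounds.} In every active round, test (c) gives $\mb{w}(t)\cdot\mb{x}(t)\geq\mb{w}(t)\cdot\mb{x}^\circ(t)-2S_{\max}\theta_t$. So inequality \eqref{eq:ell} below holds with the extra term $2S_{\max}\theta_t$. The rest of the proof of the gap-free bound in Lemma \ref{lem:learn} uses only \eqref{eq:floor}, and so does the proof of Proposition \ref{prop:regret}(ii). Hence
\begin{align*}
\Reg(T)\leq9\sqrt{NS_{\max}LT}+57S_{\max}\sqrt{KT}/\delta+2S_{\max}\sum_{1\leq t<T}\theta_t .
\end{align*}
On $\mc{G}_t(1/2)$, both $\mb{x}^\circ(t)$ and $\mb{z}(t)$ are at least $(1-\xi(t))\ah(t)$, by \eqref{eq:margin}. With test (b), this gives $\mb{x}(t)\geq(1-2\xi(t)-\theta_t)\mb{a}$. By \eqref{eq:xi} and $\sum_{t<T}\pi_t(1/2)\leq4\sqrt{KT}$,
\begin{align*}
\Vio(T)\leq N\Big(14\sqrt{KT}+\sum_{1\leq t<T}\theta_t\Big).
\end{align*}
Since $\sum_{1\leq t<T}\theta_t\leq2\sqrt T\log(T+2)$, the proof is complete.

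\section{Proof of Lemma \ref{lem:learn}}\label{app:learn}
\emph{Gap-dependent bound.} By Lemma \ref{lem:lp}(ii), $\ell(t)=0$ unless round $t$ is ready and $\|\mb{w}(t)-\bs{\mu}\|_\infty\geq\Delta$. By \eqref{eq:w}, the expected number of such rounds is at most $LK/\Delta^2+1+eK/\Delta^2\leq5LK/\Delta^2$. Each of them costs at most $S_{\max}$.

\emph{Gap-free bound.} In an active round, let $\mb{x}'$ maximize $\bs{\mu}\cdot\mb{x}$ over $\mc{P}(\mb{b}(t))$. Since $\mb{w}(t)\cdot\mb{x}(t)\geq\mb{w}(t)\cdot\mb{x}'$,
\begin{align}\label{eq:ell}
\ell(t)\leq\sum_n(\mu_n-w_n(t))^++\sum_n(w_n(t)-\mu_n)^+x_n(t).
\end{align}

For the first sum, \eqref{eq:ville} gives, for $m\geq1$ and $u>0$,
\begin{align*}
\Pr\big\{\exists h\in[m,2m]:\ \mu_n-\ol\mu_{n,h}-\sqrt{L/h}>u\big\}\leq e^{-2m(\sqrt{L/(2m)}+u)^2}\leq\kappa e^{-2mu^2}.
\end{align*}
Integrate over $u$ and sum over $m=2^jk(t)$, $j\geq0$. Since $H_n(t)\geq k(t)>\kappa t$ in active rounds,
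\begin{align*}
\bE\big[(\mu_n-w_n(t))^+\id_{\{t\text{ active}\}}\big]\leq\frac{\kappa\sqrt{\pi/8}}{(1-2^{-1/2})\sqrt{k(t)}}\leq2.2\sqrt{\kappa/t}.
\end{align*}
The total over $n$ and $1\leq t<T$ is at most $4.4N\sqrt{\kappa T}\leq3.2\sqrt{NT}$.

For the second sum, we may replace $x_n(t)$ by $S_n(t)$ under the expectation. Among the active rounds $t<T$ in which arm $n$ is pulled, each value $h=H_n(t)\in\{1,\ldots,H_n(T)-1\}$ occurs at most once. In that round,
\begin{align*}
(w_n(t)-\mu_n)^+\leq2\sqrt{L/h}+\big(\ol\mu_{n,h}-\mu_n-\sqrt{L/h}\big)^+ .
\end{align*}
The first terms add up to at most $4\sum_n\sqrt{LH_n(T)}\leq4\sqrt{NS_{\max}LT}$. By \eqref{eq:ville}, the second term has mean at most $\kappa^2\sqrt{\pi/(8h)}$. Summed over $n$ and $h\leq T$, this is at most $1.3N\kappa^2\sqrt T\leq\sqrt T$. The three contributions total at most $9\sqrt{NS_{\max}LT}$.

\end{document}
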